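# Lower Bounds for the Lossless Battery Charging Problem: Minimum-Weight Triangles and Formulation Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhshi and Ostrowski gave a polynomial algorithm and a polynomial-size convex hull formulation for the lossless battery charging problem over $T$ periods. We bound how far each can be improved. First, we reduce the minimum-weight triangle problem on $n$ vertices to a single battery instance with $T=O(n^2)$. The battery can be taken arbitrarily close to any battery whose capacity exceeds the sum of its charging and discharging rates. The charging and discharging prices can be taken arbitrarily close to any constants $P^c<P^d<0$. Hence there is no nearly linear algorithm unless minimum-weight triangles can be found in nearly quadratic time. Second, we determine unconditionally the size of the smallest linear extended formulation for every fixed battery. It is $\Theta(T^2)$ if the ratio of the two rates is irrational and the capacity is at least their sum, and $\Theta(T)$ otherwise.

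**Keywords:** Battery Energy Storage, Energy Arbitrage, Fine-Grained Complexity, Extended Formulations.

## 1 Introduction

A battery earns money by moving energy from cheap periods to expensive ones. Its schedule is often computed repeatedly, or as one part of a larger power system model, so both running time and formulation size matter. We study the model of Bakhshi and Ostrowski [1], in which stored energy does not decay. After shifting the minimum storage level to zero, it reads

$$\max \sum_{t=1}^T (P_t^d d_t-P_t^c c_t) \tag{1a}$$

$$\text{s.t. } s_t=s_{t-1}+c_t-d_t,\quad 0\le s_t\le S \qquad t=1,\dots,T, \tag{1b}$$

$$s_0=S_{\rm init},\quad s_T=S_{\rm final}, \tag{1c}$$

$$0\le c_t\le Cu_t,\quad 0\le d_t\le D(1-u_t),\quad u_t\in\{0,1\} \qquad t=1,\dots,T. \tag{1d}$$

Table 1 lists the notation. A *schedule* is a feasible solution of (1), and a *vertex* is a vertex of the convex hull of all schedules.

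**Table 1.** Notation for formulation (1).

| Parameters | | Variables | |
|---|---|---|---|
| $S>0$ | storage capacity | $s_t$ | energy stored after period $t$ |
| $C,D>0$ | charging and discharging rates | $c_t$ | energy charged |
| $M$ | the sum $C+D$ | $d_t$ | energy discharged |
| $P^c_t,P^d_t$ | charging and discharging prices | $u_t$ | 1 in charging mode, 0 otherwise |

Suppose that $P^c_t\ge P^d_t$ for all $t$, as happens with positive market prices and conversion losses. Then the cost of each period is convex in $c_t-d_t$, and the method of Tseng and Luo solves the problem in $O(T\log T)$ time [2]; see also [3]. Negative market prices give $P^c_t<P^d_t<0$, and convexity is lost.

For arbitrary prices, [1] solves (1) through $O(T^2)$ shortest path problems with $O(T^4)$ nodes each and derives an extended formulation from them. Network formulations for the related warehouse problem appear in [4, 5]. Morales [6] studies facets in the original variables and observes that the size of the network in [1] depends on the arithmetic of the data. We know of no earlier superlinear lower bound for (1), conditional or not, on running time or on the size of extended formulations.

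Our first result concerns time. In the *minimum-weight triangle problem* we are given matrices $X,Y,Z\in\{0,\dots,U\}^{n\times n}$, with $U\ge1$, and must compute

$$w^*=\min_{i,j,k}\,(X_{ij}+Y_{jk}+Z_{ik}).$$

This problem is equivalent to all-pairs shortest paths under subcubic reductions [7]. For polynomially bounded weights, the exponent 3 was first beaten in 2026, with the bound $O(n^{2.9995})$ [8]. Improvements have followed [9], but all bounds known to us are far from quadratic. We show that an $O(T^\gamma)$ algorithm for (1), with $\gamma>1$, would compute $w^*$ in time $O(n^{2\gamma})$.

The construction starts from an observation in [1]: constant negative prices gave the hardest instances for an integer programming solver. For suitable horizons, we describe the face of schedules that are optimal at such prices. We then show that breaking ties on this face is enough to find a minimum-weight triangle. The same face gives our second result, a tight bound on formulation size for every fixed battery.

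We use three known devices: mixing inequalities [10], inequalities of flow cover type [11], and the expansion of a square to test equality (see, e.g., [12]). The difficulty is that (1) has no demands or time-dependent bounds in which to write an instance, so the whole graph must be carried by the prices.

Section 2 gives the optimality conditions and Section 3 the reduction. Section 4 contains the polyhedral results, and Section 5 discusses what remains open. Running times count arithmetic operations and comparisons. We write $[\mathcal E]$ for 1 if the statement $\mathcal E$ holds and 0 otherwise.

## 2 Optimality Conditions

A period is *partial* if $0<c_t<C$ or $0<d_t<D$. A time $t$ is an *anchor* if $t\in\{0,T\}$ or $s_t\in\{0,S\}$. We allow $S=\infty$. The following is the vertex condition of [1, Theorem 1]; see also [6].

**Lemma 1.** *At a vertex, at most one period between two consecutive anchors is partial. Hence every time $t$ is joined to an anchor $t'$ by periods that are not partial, and $s_t=s_{t'}+mC+m'D$ for integers $|m|,|m'|\le T$.*

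*Proof.* Given two partial periods between consecutive anchors, a small amount of net charge can be moved from either one to the other. The vertex would be the midpoint of the two resulting schedules. □

### 2.1 Optimizing at Constant Prices

In the rest of Section 2, let $S\ge M$ and $S_{\rm init}=S_{\rm final}=0$.

The *greedy rule* discharges $D$ if the stored energy is at least $D$, and charges $C$ otherwise. On $[0,M)$ it acts as the rotation $s\mapsto (s+C)\bmod M$. Started from an empty battery, it visits the levels

$$\theta_t=tC\bmod M .$$

Let $\kappa_t$ be the number of charges it makes up to time $t$, so that $\theta_t=M\kappa_t-tD$.

We compare an arbitrary schedule with this one. Define the *shortfalls*

$$e_t=Cu_t-c_t\ge0,\qquad f_t=D(1-u_t)-d_t\ge 0,$$

their running totals $E_t=e_1+\dots+e_t$ and $F_t=f_1+\dots+f_t$, and the integer $\ell_t=u_1+\dots+u_t-\kappa_t$. Summing (1b) gives

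$$s_t=\theta_t+M\ell_t-E_t+F_t. \tag{2}$$

**Definition 1.** *A schedule is saturated if $F_T=0$ and $\ell_T=0$.*

A saturated schedule has $0=E_0\le E_1\le\dots\le E_T=\theta_T$. Since $\ell_t$ is an integer and $s_t\ge0$, equation (2) gives

$$\ell_t\ge[E_t>\theta_t],\qquad\text{with equality if } s_t<M. \tag{3}$$

A saturated schedule also satisfies

$$u_t=1-d_t/D. \tag{4}$$

Thus, on saturated schedules, $u_t$, $e_t$, $E_t$ and $\ell_t$ are all affine functions of $(c,d)$.

**Lemma 2.** *Let $\theta_T<C$. Suppose periods $1,\dots,t$ have been scheduled with $F_t=0$, $E_t\le\theta_T$ and $s_t<M$, where $t=0$ or $T-t\ge M/D$. Continue with the greedy rule, but reduce its first charge by $\theta_T-E_t$. The result is a saturated schedule.*

*Proof.* A charge does occur, because $s_t<(T-t)D$. The reduction lies in $[0,C)$, so the stored energy stays in $[0,M)$. At the end $E_T=\theta_T$ and $F_T=0$. By (2), $s_T=M\ell_T$, and so $s_T=\ell_T=0$. □

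**Theorem 1.** *Let $\theta_T<C$ and put*

$$G_1=CT-\theta_T-\frac MD\sum_{t=1}^T d_t .$$

*Every schedule has $G_1\ge0$, with equality exactly when it is saturated. At constant prices $P^c<P^d<0$ the profit is*

$$\mu\,(CT-\theta_T-G_1),\qquad \mu=(P^d-P^c)D/M>0, \tag{5}$$

*and the optimal schedules are exactly the saturated ones.*

*Proof.* Let $k=\sum_t u_t$. The battery starts and ends empty, so

$$Ck-E_T=\sum_t c_t=\sum_t d_t=D(T-k)-F_T.$$

Together with (2) at time $T$, this gives

$$G_1=E_T+\frac CD F_T-\theta_T=M\ell_T+\frac MD F_T. \tag{6}$$

If $\ell_T\ge0$, the last expression is nonnegative and vanishes exactly for saturated schedules. If $\ell_T\le-1$, then (2) gives $F_T\ge M-\theta_T>D$, and the middle expression gives

$$G_1>C-\theta_T>0. \tag{7}$$

The profit at constant prices is $(P^d-P^c)\sum_t d_t$, which is (5). A saturated schedule exists by Lemma 2 with $t=0$. □

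*Example 1.* Let $C=4$, $D=3$, $S=10$ and $T=4$. Then $(\theta_1,\dots,\theta_4)=(4,1,5,2)$. The schedules with levels $(4,1,3,0)$ and $(2,6,3,0)$ are both saturated. The second incurs its shortfall of 2 in period 1. This exceeds $\theta_2=1$, so (3) forces $\ell_2\ge1$, and the battery must charge again in period 2.

### 2.2 Reading the Shortfall

As the example shows, later modes reveal how much shortfall has been incurred. The next lemma makes this exact. Its inequality is a mixing inequality in the sense of [10].

**Lemma 3.** *Let $\theta_T<C$. Let $\sigma$ be a time, and let $t_1,\dots,t_m\ge\sigma$ be periods whose levels $z_i=\theta_{t_i}$ satisfy $z_1<\dots<z_m<z_{m+1}:=C$. Every saturated schedule satisfies*

$$z_1+\sum_{i=1}^m(z_{i+1}-z_i)\,\ell_{t_i}-E_\sigma\ \ge\ 0. \tag{8}$$

*Equality holds if and only if, for some $j\le m$, we have $E_\sigma=z_j$ and $\ell_{t_i}=[i<j]$ for all $i$. In that case the affine functions*

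$$\chi_1=1-\ell_{t_1},\qquad \chi_i=\ell_{t_{i-1}}-\ell_{t_i}\quad(2\le i\le m)$$

*satisfy $\chi_i=[E_\sigma=z_i]$.*

*Proof.* Let $j\le m+1$ be the least index with $E_\sigma\le z_j$. The left side of (8) equals

$$(z_j-E_\sigma)+\sum_{i=1}^m(z_{i+1}-z_i)\big(\ell_{t_i}-[i<j]\big). \tag{9}$$

Every term is nonnegative by (3), because $E_{t_i}\ge E_\sigma$. If $j=m+1$, the first term is positive, since $E_\sigma\le\theta_T<C$. The claims follow. □

To apply Lemma 3 we need periods whose levels lie in prescribed intervals.

**Definition 2.** *A positive integer $q$ is a scale if $|C/M-p/q|\le 1/q^2$ for some integer $p$ coprime to $q$. Its windows are $W_m=\{mq+1,\dots,(m+1)q\}$ for $m\ge0$.*

The denominators of the continued fraction convergents of $C/M$ are scales. In particular, there are arbitrarily large scales when $C/D$ is irrational. The next lemma involves only $C$ and $D$.

**Lemma 4.** *Let $q$ be a scale and let $I\subseteq(0,M)$ be an open interval of length at least $4M/q$. For every real $x$, one of $x+C,\dots,x+qC$ lies in $I$ modulo $M$. In particular, every window contains a period $t$ with $\theta_t\in I$.*

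*Proof.* For $1\le i\le q$, the point $x+iC$ is within $M/q$ of $x+ipM/q$. The latter points are equally spaced modulo $M$, so one of them is within $M/(2q)$ of the midpoint of $I$. □

## 3 Hardness of Problem (1) under Realistic Pricing

In [1, Section 3], prices are regarded as realistic when $P^c_t/P^d_t>1$ for all $t$. The instances below satisfy this condition once $\varepsilon$ is small.

The schedules of interest incur shortfall three times. The first shortfall chooses a pair $(j,l)$. The second occurs in a period labelled $(i,k)$, and its size reveals $l$, so the price of that period can enforce $l=k$. The levels $\theta_t$ that fall between the old and new total shortfall account for the weight $X_{ij}$. The third shortfall only serves to leave the battery empty.

**Theorem 2.** *Let $S>M$, $r=\min\{C,D,S-M\}$, $P^c<P^d<0$ and $\varepsilon>0$. Let $q\ge 32nM/r$ be a scale such that $mC/M$ is not an integer for $1\le m<nq$. Given $X,Y,Z$, one can compute in $O(nq\log(nq))$ operations*

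- *a horizon $T\le(3n+4)q$,*
- *prices with $|P^c_t-P^c|\le\varepsilon$ and $|P^d_t-P^d|\le\varepsilon$ for all $t$, and*
- *a number $A$ and a number $B>0$,*

*such that the optimal value of (1) with $S_{\rm init}=S_{\rm final}=0$ is $A-Bw^*$.*

*Proof.* Put $h=4M/q$ and $R=4nh$, so that $2R\le r$.

**Step 1: the marked periods.** For all $i,j,k\in\{1,\dots,n\}$, use Lemma 4 to choose the periods in Table 2. Note that $\theta_T<C$.

**Table 2.** Periods used in the reduction.

| Period | Window | Interval containing its level $\theta$ |
|---|---|---|
| $\nu_{ij}$ | $W_{n+2i-1}$ | $((4j-2)h,\ (4j-1)h)$ |
| $\tau_{ik}$ | $W_{n+2i}$ | $(R+(k-1)h,\ R+kh)$ |
| $t_j$ | $W_{3n+1}$ | $((4j-1)h,\ 4jh)$ |
| $m_k$ | $W_{3n+1-k}$ | $(2h,\ 3h)$ |
| $T$ | $W_{3n+3}$ | $(R,\ 2R)$ |

The $m_k$ serve only as time differences and may coincide with other marked periods. Define

$$b_j=\theta_{t_j},\qquad y_k=\theta_{m_k},\qquad a_{jk}=b_j-y_k .$$

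The $m_k$ are distinct and differ by less than $nq$, so the $y_k$ are distinct. For all $i,j,k$ we have

$$4(j-1)h<a_{jk}<\theta_{\nu_{ij}}<b_j<4jh\le R. \tag{10}$$

Hence the $n^2$ numbers $a_{jk}$ are distinct. They are also levels of early periods:

$$a_{jk}=\theta_{t_j-m_k},\qquad 1\le t_j-m_k<(n+1)q .$$

These periods precede every $\nu_{ij}$ and $\tau_{ik}$. Let $\sigma=(3n+1)q$, the last period before the window containing the $t_j$.

**Step 2: two more penalties.** We define functions $G_2$, $G_3$ and $\Phi$ in terms of $u,e,E,\ell$. Substituting (4) makes each of them an affine function of $(c,d)$, and this defines them for all schedules. The substitution does not change their values on saturated schedules.

Let $G_2$ be the sum of the following three quantities:

- the sum of $e_t$ over all $t\in\{2,\dots,\sigma\}$ other than the $\tau_{ik}$;
- the left side of (8) for time 1 and the periods $t_j-m_k$, ordered by level;
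- the left side of (8) for time $\sigma$ and the periods $t_j$.

On saturated schedules each quantity is nonnegative. Suppose $G_1=G_2=0$. By Lemma 3, $E_1=a_{jl}$ and $E_\sigma=b_{j'}$ for some $j,l,j'$. The lemma also supplies affine functions $\chi_{jl}$ and $\chi'_{j}$ that equal $[E_1=a_{jl}]$ and $[E_\sigma=b_j]$ on all such schedules.

Since $E_1\le E_\sigma$, (10) gives $j'\ge j$ and $E_1<E_\sigma$. So some $\tau_{ik}$ has $e_{\tau_{ik}}>0$, and therefore $u_{\tau_{ik}}=1$. It follows that

$$G_3=\Big(\sum_{i,k}u_{\tau_{ik}}-1\Big)+\Big(\sum_j j\chi'_j-\sum_{j,l}j\chi_{jl}\Big)$$

is a sum of two nonnegative integers whenever $G_1=G_2=0$.

Call a schedule *regular* if $G_1=G_2=G_3=0$. A regular schedule has $j'=j$, and exactly one period $\tau_{ik}$ is in charging mode. It thus determines indices $(i,j,k,l)$ with

$$E_t=a_{jl}\ \ (1\le t<\tau_{ik}),\qquad E_t=b_j\ \ (\tau_{ik}\le t\le\sigma),\qquad e_{\tau_{ik}}=y_l. \tag{11}$$

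**Step 3: the weights.** Let $\delta$ be the minimum of 1 and the smallest positive value of $|mC+m'D|$ over integers $|m|,|m'|\le3T$. Each level $\theta_t=\kappa_tC-(t-\kappa_t)D$ with $t\le T$ has coefficients of absolute value at most $T$. Hence $|y_k-y_l|\ge\delta$ for $k\ne l$.

Put $X_{0j}=0$ and

$$\lambda=3U/\delta^2,\qquad \pi_{ij}=U+X_{i-1,j}-X_{ij}\ge0,\qquad \Pi_j=\sum_{j'\le j}\sum_{i=1}^n\pi_{ij'} .$$

Define

$$\Phi=\sum_{i,j}\pi_{ij}\,\ell_{\nu_{ij}}+\sum_{i,k}\Big((Z_{ik}+iU+\lambda y_k^2)\,u_{\tau_{ik}}-2\lambda y_k\,e_{\tau_{ik}}\Big)+\sum_{j,l}(Y_{jl}-\Pi_j+\lambda y_l^2)\,\chi_{jl}.$$

Consider a regular schedule with indices $(i,j,k,l)$. By (10) and (11), $E_t>\theta_t$ holds at $t=\nu_{i'j'}$ exactly when $j'<j$, or when $j'=j$ and $i'>i$. By (3), the first sum in $\Phi$ is therefore at least

$$\Pi_j-\sum_{i'\le i}\pi_{i'j}=\Pi_j-iU+X_{ij}.$$

The second sum equals $Z_{ik}+iU+\lambda y_k^2-2\lambda y_ky_l$. The third equals $Y_{jl}-\Pi_j+\lambda y_l^2$. Adding them gives

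$$\Phi\ \ge\ X_{ij}+Y_{jl}+Z_{ik}+\lambda(y_k-y_l)^2, \tag{12}$$

with equality if $s_t<M$ in all the periods $\nu_{i'j'}$.

If $l=k$, the right side of (12) is the weight of a triangle. If $l\ne k$, it is at least $3U\ge w^*$. So every regular schedule has $\Phi\ge w^*$. Steps 2 and 3 did not use the upper bound on $s_t$, so this remains true when $S$ is replaced by $\infty$.

**Step 4: a schedule for each triangle.** Fix $(i,j,k)$ and write $\tau=\tau_{ik}$. Charge $C-a_{jk}$ in period 1 and $C-y_k$ in period $\tau$. Use the greedy rule in all other periods up to the end of $W_{3n+1}$.

Before period $\tau$, the stored energy is $(\theta_t-a_{jk})\bmod M$. Since $\theta_\tau<2R\le C$, we have $\theta_{\tau-1}=\theta_\tau+D$. Using $R<\theta_\tau<2R\le r$, we obtain

$$s_{\tau-1}=\theta_\tau+D-a_{jk},\qquad s_\tau=\theta_\tau+M-b_j\in(M,S),\qquad s_{\tau+1}=\theta_\tau+C-b_j\in(0,M).$$

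So the stored energy lies in $[0,M)$ at every time except $\tau$, and it never exceeds $S$. Since $b_j<\theta_T$ and more than $q\ge M/D$ periods remain, Lemma 2 completes the construction to a saturated schedule.

Equality holds in (3) for all $t\ne\tau$, so Lemma 3 gives $G_2=0$. In any other period $\tau'=\tau_{i'k'}$ we have $s_{\tau'}=\theta_{\tau'}-E_{\tau'}<C$, so the greedy rule discharged there. Hence $G_3=0$. The schedule is regular with $l=k$, and equality holds in (12).

Choosing an optimal triangle, we obtain a regular schedule that respects the capacity $S$ and has $\Phi=w^*$.

**Step 5: combining the penalties.** Let $\Gamma\ge1$ bound the absolute values of $G_2$, $G_3$ and $\Phi$ on the box $0\le c_t\le C$, $0\le d_t\le D$. Choose it also to bound the absolute values of their coefficients. With $\mu$ as in (5), put

$$\rho=\frac1\Gamma\min\Big\{\frac\delta5,\frac{\varepsilon}{3\mu}\Big\},\qquad H=\rho G_2+\rho^2G_3+\rho^3\Phi .$$

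We claim that the minimum of $G_1+H$ over all schedules is $\rho^3w^*$. Step 4 attains this value. For the lower bound we may relax $S$ to $\infty$ and consider a vertex of the relaxed problem. If the vertex is regular, Step 3 applies.

Otherwise let $G_g$ be the first of $G_1,G_2,G_3$ that does not vanish. By Lemma 1, every $s_t$ is an integer combination of $C$ and $D$ with coefficients of absolute value at most $T$. Hence each of $e_t$, $f_t$ and $C-\theta_T$ is such a combination with coefficients at most $3T$. On a saturated vertex,

$$E_t=C\sum_{t'\le t}u_{t'}-D\sum_{t'\le t}(1-u_{t'})-s_t,$$

so the same is true of the first term of (9). It is also true of each difference $z_{i+1}-z_i$ in (9). Each of these nonnegative numbers is therefore 0 or at least $\delta$.

It follows that $G_g\ge\delta$. For $g=1$ this uses (6) and (7), for $g=2$ it uses (9), and for $g=3$ it uses integrality. Consequently

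$$G_1+H\ \ge\ \rho^{g-1}(\delta-3\rho\Gamma)\ \ge\ 2\rho^{g}\,\Gamma\ >\ \rho^3w^*,$$

where $w^*\le\Gamma$ by Step 4. This proves the claim.

**Step 6: the prices.** Write $H=H_0+\sum_t(H^c_tc_t+H^d_td_t)$ and set

$$P^c_t=P^c+\mu H^c_t,\qquad P^d_t=P^d-\mu H^d_t .$$

Each price moves by at most $3\mu\rho\Gamma\le\varepsilon$. By (5), the profit of a schedule is $\mu(CT-\theta_T+H_0-G_1-H)$. The optimal value is therefore $A-Bw^*$, with $A=\mu(CT-\theta_T+H_0)$ and $B=\mu\rho^3$.

It remains to count operations. The marked periods are found and ordered by sorting the levels. The number $\delta$ is found by merging the first $3T$ multiples of $C$ and of $D$. Each $\ell_t$ and $E_t$ is a prefix sum, so the coefficients of $G_2,G_3,\Phi$ follow from suffix sums in $O(T)$ operations. A valid $\Gamma$ is $1+M$ times the sum of 1 and the absolute values of all their coefficients and constant terms. □

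The arithmetic hypotheses of Theorem 2 can be met near any battery with $S>C+D$, using small numbers.

**Corollary 1.** *Fix rationals $C_0,D_0>0$, $S>C_0+D_0$, $P^c<P^d<0$ and $\varepsilon>0$. The minimum-weight triangle problem reduces to one instance of (1) with $T=O(n^2)$, capacity $S$ and $S_{\rm init}=S_{\rm final}=0$. The rates are within $\varepsilon$ of $C_0,D_0$, and the prices are within $\varepsilon$ of $P^c,P^d$. The reduction takes $O(n^2\log n)$ operations on rationals with $O(\log(nU))$ bits.*

*Consequently, for $\gamma>1$, an $O(T^\gamma)$ algorithm for these instances computes $w^*$ in time $O(n^{2\gamma})$.*

*Proof.* Let $M=C_0+D_0$ and $r_0=\min\{C_0,D_0,S-M\}$. Let $q$ be the least power of two with $q\ge\max\{64nM/r_0,\ 2M/\varepsilon\}$, so that $q=O(n)$. Choose an odd $p$ with $|p/q-C_0/M|\le1/q$, and put

$$C=M\,\frac{pq+1}{q^2},\qquad D=M-C.$$

Then $q$ is a scale, and $|C-C_0|=|D-D_0|\le2M/q\le\min\{\varepsilon,r_0/2\}$. Hence $r\ge r_0/2$ and $q\ge32nM/r$. In lowest terms, $C/M$ has denominator $q^2\ge nq$. So Theorem 2 applies.

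All levels are multiples of $M/q^2$, and $\delta\ge\min\{1,M/q^2\}$. The numbers in Steps 3, 5 and 6 therefore have numerators and denominators polynomial in $nU$. □

For instance, the corollary applies near the rates and capacity used in the experiments of [1], namely $C_0=4$, $D_0=3$ and $S=10$. With exact real arithmetic, the battery need not depend on $n$ at all.

**Corollary 2.** *Fix a battery with $S>C+D$ and $S_{\rm init}=S_{\rm final}=0$, whose ratio $C/D$ is algebraic and irrational. Fix $P^c<P^d<0$ and $\varepsilon>0$. Suppose that, for this one battery and all prices within $\varepsilon$ of $P^c,P^d$, problem (1) can be solved in $O(T^\gamma)$ real operations, where $\gamma\ge1$. Then $w^*$ can be computed in $n^{2\gamma+o(1)}$ real operations. The same holds for almost every real ratio $C/D$.*

*Proof.* For each $\xi>0$, only finitely many fractions satisfy $|C/M-p/q|<q^{-2-\xi}$. This is Roth's theorem [13] in the algebraic case, and it holds almost everywhere by the Borel–Cantelli lemma.

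A convergent $p/q$ whose successor has denominator $q'$ satisfies $|C/M-p/q|<1/(qq')$. Hence $q'\le q^{1+o(1)}$. So there is a scale $q\ge32nM/r$ with $q=n^{1+o(1)}$, and Theorem 2 applies with $T\le n^{2+o(1)}$. □

## 4 Polyhedral Results

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear extended formulation of $Q$. It is at least $\dim Q$, and it does not increase on passing to a face or an affine image. We use the rectangle covering bound of Yannakakis [14]; see also [15].

**Theorem 3 ([14]).** *Let $Q$ be a polytope of positive dimension. Take finitely many valid inequalities and finitely many points of $Q$, and form the matrix of their slacks. The positive entries of this matrix can be covered by at most $\operatorname{xc}(Q)$ submatrices that contain only positive entries.*

We first apply it to a small polytope that will arise from a face of saturated schedules. Let $\mathbf 1_i$ denote the $i$th unit vector of $\mathbb R^N$.

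**Lemma 5.** *Let $N\ge2$ and $z_1<\dots<z_N$. The polytope*

$$K_N=\operatorname{conv}\{(\mathbf 1_i,\ \mathbf 1_j,\ z_i\mathbf 1_j):1\le i,j\le N\}$$

*has $\operatorname{xc}(K_N)\ge N(N-1)$.*

*Proof.* Call the coordinates $(\chi,u,e)$. For $1\le m<N$ and $J\subseteq\{1,\dots,N\}$, consider the inequality

$$\sum_{j\in J}(e_j-z_mu_j)\le\sum_{i}\max\{z_i-z_m,0\}\,\chi_i .$$

Its slack at the point $(i,j)$ is $\max\{z_i-z_m,0\}$ if $j\notin J$, and $\max\{z_m-z_i,0\}$ if $j\in J$. So the inequality is valid, and its slack is positive exactly when

$$(i>m\text{ and }j\notin J)\quad\text{or}\quad(i<m\text{ and }j\in J). \tag{13}$$

Call an entry *special* if $i=m+1$ and $j\notin J$. There are $N(N-1)2^{N-1}$ special entries, and all are positive.

Fix a submatrix with only positive entries. Let $\mathcal J_m$ consist of the sets $J$ for which it contains row $(m,J)$. Let $V_m$ consist of the indices $j$ for which it contains column $(m+1,j)$. Call $m$ *active* if both are nonempty.

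Let $m,m'$ be active and let $J\in\mathcal J_m$. By (13),

$$V_{m'}\cap J=\emptyset\ \text{ if } m'\ge m,\qquad V_{m'}\subseteq J\ \text{ if } m'<m .$$

So the sets $V_m$ with $m$ active are pairwise disjoint. Let $\beta$ be the size of their union. For active $m$, all members of $\mathcal J_m$ agree on this union, so $|\mathcal J_m|\le2^{N-\beta}$. The number of special entries in the submatrix is therefore

$$\sum_{m\text{ active}}|\mathcal J_m|\,|V_m|\le\beta\,2^{N-\beta}\le2^{N-1}.$$

Theorem 3 now gives the bound. □

Let $Q_T$ be the convex hull of the schedules, and let $Q'_T$ be its projection onto the priced variables $(c,d)$.

**Theorem 4.** *Fix finite $C,D,S>0$ and $S_{\rm init},S_{\rm final}\in[0,S]$. The following hold as $T\to\infty$, with constants depending on the battery.*

*(a) If $C/D$ is irrational and $S\ge C+D$, then $\operatorname{xc}(Q_T)$ and $\operatorname{xc}(Q'_T)$ are both $\Theta(T^2)$.*

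*(b) Otherwise both are $\Theta(T)$, and (1) can be solved in $O(T)$ operations.*

*Proof.* Since $\operatorname{xc}(Q'_T)\le\operatorname{xc}(Q_T)$, we prove the upper bounds for $Q_T$ and the lower bounds for $Q'_T$.

**Upper bounds.** We use a network over storage levels, as in [4, 5, 6]. Let $\Sigma_L$ be the set of numbers $s+mC+m'D$ in $[0,S]$, where $s\in\{0,S,S_{\rm init},S_{\rm final}\}$ and $|m|,|m'|\le L$ are integers. By Lemma 1, all levels of a vertex lie in $\Sigma_T$. For each $s$ and $m$ there are at most $S/D+1$ choices of $m'$, so $|\Sigma_T|=O(T)$.

In case (b), a set of bounded size suffices. If $C/D$ is rational, then $C$ and $D$ are multiples of a common number, and $|\Sigma_T|=O(1)$. If $C/D$ is irrational and $S<M$, take a scale $q$ with $4M/q\le M-S$. Every full charge or discharge adds $C$ modulo $M$, and the stored energy must avoid $(S,M)$. By Lemma 4, a run of non-partial periods contains fewer than $q$ full charges and discharges. So all levels of a vertex lie in $\Sigma_q$.

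Let $\Sigma$ be the set just obtained, and take one copy of it for each time. In charging mode, level $s$ must lead to all levels in $[s,s+C]$ at the next time. This needs only $O(|\Sigma|)$ arcs, by the block device used for sliding-window maxima [16]:

- Cut $\Sigma$ into blocks $\Sigma\cap[mC,(m+1)C)$. Build an ascending chain and a descending chain through each block.
- Give each chain node an exit arc to its level at the next time.
- From level $s$, enter the ascending chain of its own block at $s$. Also enter the descending chain of the following block at its largest level not exceeding $s+C$, if there is one.

Discharging mode is symmetric. The whole network has $O(T|\Sigma|)$ arcs. Every path from $S_{\rm init}$ to $S_{\rm final}$ is a schedule, and every vertex is such a path.

The schedule depends linearly on the path. For example, $c_t$ is the exit level minus the entry level on the charging chains of period $t$. Hence $Q_T$ is a linear image of the unit flow polytope. This gives both upper bounds, and a shortest path computation gives the algorithm in (b).

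**Lower bounds.** A bounded number of periods suffices to empty the battery, and likewise to move from empty to $S_{\rm final}$. We may therefore pass to the face on which the battery is empty at two suitable times, and project onto the periods between them. So it is enough to treat $S_{\rm init}=S_{\rm final}=0$, for a sequence of horizons with bounded gaps.

In each pair of periods $(2t-1,2t)$ we may charge and then discharge a small amount. Thus $\dim Q'_T\ge\lfloor T/2\rfloor$, which completes (b).

For (a), reversing time exchanges charging and discharging, so we may assume $C>D$. Put $R=(C-D)/3$ and fix a scale $q$ with $4M/q\le\min\{R,D\}$. Given $N\ge2$, use Lemma 4 to choose:

- periods $\tau_1,\dots,\tau_N$, one in each of $W_0,\dots,W_{N-1}$, with levels in $(0,R)$;
- one period in each of $W_N,\dots,W_{2N-1}$ with level in $(D+R,D+2R)$;
- a horizon $T\in W_{2N+1}$ with $\theta_T\in(D+2R,C)$.

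The levels in the second group are distinct because $C/D$ is irrational. Call them $z_1<\dots<z_N$.

Using (4) to express everything in $(c,d)$, pass to the following successive faces of $Q'_T$:

1. Impose $G_1=0$, so that all schedules are saturated.
2. Impose $e_t=0$ for all $t\le Nq$ other than the $\tau_j$. Impose equality in (8) for time $Nq$ and the second group of periods.
3. Now $E_{Nq}=z_i>0$ for some $i$, so $\sum_ju_{\tau_j}\ge1$ is valid. Impose equality.

The affine map $\big((\chi_i)_i,(u_{\tau_j})_j,(e_{\tau_j})_j\big)$ sends every schedule in the last face to a point $(\mathbf 1_i,\mathbf 1_j,z_i\mathbf 1_j)$.

Every pair $(i,j)$ occurs. Follow the greedy rule up to time $2Nq$, except that period $\tau_j$ charges $C-z_i$. That period starts at level $\theta_{\tau_j}+D$ and ends at $\theta_{\tau_j}+M-z_i\in(0,M)$. So the stored energy stays in $[0,M)$, and Lemma 2 completes the schedule.

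Equality holds in (3) throughout, and hence in (8). In any other period $\tau_{j'}$, the stored energy is $\theta_{\tau_{j'}}$ or $\theta_{\tau_{j'}}+M-z_i$. Both are less than $C$, so the greedy rule discharged there. The schedule thus lies in the last face and maps to the required point.

It follows that $K_N$ is an affine image of a face of $Q'_T$. Lemma 5 gives $\operatorname{xc}(Q'_T)\ge N(N-1)$, while $(2N+1)q<T\le(2N+2)q$. □

**Corollary 3.** *Fix a battery as in Theorem 4(a). Consider a directed acyclic graph, chosen independently of the prices, whose arc lengths are linear in the prices. Suppose that for all prices the length of a shortest source–sink path is the negative of the optimal value of (1). Then the graph has $\Omega(T^2)$ arcs.*

*Proof.* The arc lengths define a linear image of the unit flow polytope that has the same support function as $Q'_T$. The image therefore equals $Q'_T$. The flow polytope has one inequality per arc. □

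## 5 Discussion and Conclusion

For a fixed lossless battery, the best extended formulation has either linear or quadratic size, and Theorem 4 says which. In the quadratic case, Corollary 3 shows that no price-independent shortest path reformulation of the kind used in [1] can be subquadratic.

For general algorithms, Corollary 1 shows that the optimal exponent of $T$ is at least half the optimal exponent of $n$ for minimum-weight triangles. This bound is conditional. In view of [8], it should not be read as a $T^{3/2-o(1)}$ lower bound for all algorithms. It has the following consequences.

- A nearly linear algorithm, like the one available when $P^c_t\ge P^d_t$, would find minimum-weight triangles in $n^{2+o(1)}$ time.
- Weights in $\{0,1\}$ express triangle detection. An exponent below $\omega/2$, where $\omega$ is the matrix multiplication exponent, would detect triangles faster than matrix multiplication does.
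- The reduction uses no fast matrix multiplication. By [7], a combinatorial algorithm with exponent below $3/2$ would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication.

Some cases are not settled here.

- The ratio $P^c_t/P^d_t$ in our instances is arbitrarily close to a constant, but it does vary with $t$. The reduction does not cover a single market price with exactly constant efficiencies.
- When $S=C+D$ and $C/D$ is irrational, Theorem 4 determines the formulation size, but Theorem 2 does not apply.
- If the capacity may grow with $T$, the network of Section 4 has $O(T^3)$ arcs, while our lower bound is quadratic.
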